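# Arithmetic progressions and conditional lower bounds for inverse min–max spanning tree problems under the weighted Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the complexity of the inverse min–max spanning tree problem under the weighted sum-type Hamming distance and of the two mixed problems of Liu and Wang. Weights are given in floating-point form and may be exponentially large. We prove that an $O(m^\sigma)$-time algorithm, $\sigma\ge1$, for any of these problems, even on $m$-edge graphs of maximum degree three, would detect four-term arithmetic progressions in a subset of $\{1,\dots,N\}$ in time $N^{\sigma+1/2+o(1)}$. So time $O(m^{1.42})$ cannot be reached without improving the fastest known algorithm for progressions. This barrier lies above the known running time of triangle detection. For simple $n$-node graphs we also give a randomized $\tilde O(n^3)$-time algorithm, whose exponent is optimal among combinatorial algorithms under the Boolean matrix multiplication conjecture.

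**Keywords** Min–max spanning tree · Inverse problems · Hamming distance · Conditional lower bounds · Arithmetic progressions

## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n$ nodes and $m$ edges, in which edge $e$ has cost $c_e$. A spanning tree is a *min–max spanning tree* if its largest edge cost is as small as possible. Such a tree can be found in linear time [1].

In the inverse problem we are also given a spanning tree $T^0$, weights $w_e\ge0$ and bounds $l_e,u_e\ge0$. A cost vector $d$ is *feasible* if

(a) $T^0$ is a min–max spanning tree under $d$;

(b) $c_e-l_e\le d_e\le c_e+u_e$ for every $e\in E$.

Under the weighted Hamming distance we pay $w_e$ whenever $d_e\ne c_e$. The *sum-type problem* minimizes the total payment. The *first mixed problem* minimizes the largest payment subject to a bound on the total. The *second mixed problem* minimizes the total subject to a bound on the largest payment.

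Yang and Zhang [2] solved the inverse problem under the $l_1$ and $l_\infty$ norms. Liu and Yao [3] solved the sum-type problem with $O(n^4)$ operations. Liu and Wang [4] introduced the mixed problems. They obtained $O(n^4\log m)$ operations for the first and adapted the algorithm of [3] to the second. These algorithms for the Hamming distance compute a minimum cut for each of at most $n$ thresholds, so Karger's randomized algorithm [5] lowers their bounds to $\tilde O(mn)$. The threshold graphs are nested, and one may hope to handle all of them in near-linear time, whatever the weights. We know of no published lower bound that excludes this.

We obtain such a bound from the *4-AP problem*: does a given set $X\subseteq\{1,\dots,N\}$ contain $b,b+\delta,b+2\delta,b+3\delta$ for some $\delta>0$? Dudek et al. [6] proposed this problem as a source of hardness. Its first truly subquadratic algorithms appeared in 2026 [7–9], and all use algebraic cancellation. The best bound we know is $N^{553/288+o(1)}$, where $553/288=1.9201\ldots$, by Bringmann and Gorbachev [10].

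Our results hold for each of the three inverse problems, on a word RAM with floating-point weights.

1. An $O(m^\sigma)$-time algorithm, $\sigma\ge1$, solves 4-AP in time $N^{\sigma+1/2+o(1)}$, even if it only handles simple graphs of maximum degree three. Thus $\sigma=1.42$ would improve on [10]. The algorithm may be randomized and may use fast matrix multiplication.
2. The problems can be solved in randomized time $\tilde O(mn)$. Under the Boolean matrix multiplication (BMM) conjecture, no combinatorial algorithm solves them on simple graphs in time $O(n^{3-\varepsilon})$. So, under this conjecture, combinatorial methods can lower the exponent 4 of [3,4] to 3 and no further.

The first result is the main one. The hard instances have exponentially large weights, as an instance of a strongly polynomial algorithm may. We claim nothing for polynomially bounded weights.

The closest lower bounds concern dynamic graphs. Abboud and Vassilevska Williams [11] reduced triangle detection to dynamic problems by spending one stage on each node. Karczmarz and Łącki [12] gave a triangle-based bound for deciding whether two nodes are ever connected during a known sequence of updates. Triangles in an $m$-edge graph can be detected in time $m^{2\omega/(\omega+1)+o(1)}$ [13], where $\omega$ is the matrix multiplication exponent. This is $O(m^{1.41})$, and $O(m^{1.385})$ with the recently announced $\omega\le9/4$ (see [10]). Our reduction gives a higher barrier, and it applies to the problem of [12] as well.

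Two ingredients are borrowed. Weights that make old edges irrelevant appear in lower bounds for partially dynamic problems, see Saha et al. [14]. Testing a linear equation by means of spheres goes back to Behrend [15], and we use the form in which Alon et al. [16] cover dense graphs by induced matchings. Our contribution is to run through all these spheres with very few edge changes, and to encode the whole run in one static inverse problem.

Section 2 collects preliminary results. Sections 3 and 4 prove the main bound for the sum-type problem and the mixed problems. Section 5 treats dense graphs, and Sect. 6 concludes.

Throughout, $w(F)=\sum_{e\in F}w_e$, and $\partial S$ is the set of edges with exactly one end in $S$. The notation $\tilde O$ hides polylogarithmic factors, and $\|\cdot\|$ is the Euclidean norm.

## 2 Preliminary results

Let $H(c_e,d_e)$ be 0 if $c_e=d_e$ and 1 otherwise. For a given bound $M$, the three problems are

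$$\min\Big\{\sum_e w_eH(c_e,d_e):\ d\text{ feasible}\Big\},\tag{1}$$

$$\min\Big\{\max_e w_eH(c_e,d_e):\ d\text{ feasible},\ \sum_e w_eH(c_e,d_e)\le M\Big\},\tag{2}$$

$$\min\Big\{\sum_e w_eH(c_e,d_e):\ d\text{ feasible},\ \max_e w_eH(c_e,d_e)\le M\Big\}.\tag{3}$$

We use a word RAM with words of $O(\log m)$ bits. Costs and modification bounds are integers that fit in a word. A weight is a *floating-point number* $\alpha2^x$, given by integers $0\le\alpha,x\le m^{O(1)}$. The bound $M$ is given as a sum of $O(m)$ such numbers. Two such sums can be compared exactly in $\tilde O(m)$ time, by sorting their binary digits and propagating carries. Randomized algorithms may err with probability $1/3$, and we repeat them logarithmically many times when they serve as subroutines.

**Remark** Our reductions need only additions, subtractions and comparisons of weights. They therefore also apply to algorithms that count arithmetic on long numbers at unit cost. The resulting algorithm for 4-AP then works in that same unit-cost model.

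Following [3,4], put

$$T^0(p)=\{e\in T^0:c_e>p\},\qquad E(p)=\{e\in E:c_e<p\},\qquad p_0=\max_{e\in T^0}(c_e-l_e).$$

Call $(p,S)$ *admissible* if $p\ge p_0$, $\emptyset\ne S\subsetneq V$, and $c_e+u_e\ge p$ for all $e\in\partial S$. Define

$$f(p)=w(T^0(p))+\min\{w(\partial S\cap E(p)):(p,S)\text{ admissible}\},$$

where an empty minimum is $\infty$. The next lemma underlies the algorithms of [3,4]. We include its proof for completeness.

**Lemma 2.1** *The optimal value of (1) is $\min_p f(p)$. The minimum is attained at $p_0$ or at the cost of an edge of $T^0$.*

*Proof* Let $(p,S)$ be admissible, and give cost $p$ to the edges of $Q=T^0(p)\cup(\partial S\cap E(p))$. This respects (b). Now all edges of $T^0$ cost at most $p$, and all edges of $\partial S$ cost at least $p$. Every spanning tree meets $\partial S$, so (a) holds.

Conversely, let $d$ be feasible and put $p=\max_{e\in T^0}d_e$. The edges with $d_e<p$ do not connect $G$. If $S$ is one of their components, then $(p,S)$ is admissible and $d$ changes every edge of $Q$.

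Finally, lower $p$ to the largest of the stated values not exceeding it. This preserves admissibility and $T^0(p)$, and it does not enlarge $E(p)$. □

**Remark** A feasible vector exists exactly when the edges with $c_e+u_e<p_0$ do not connect $G$. Hence the pure bottleneck-type problem of [4] takes $O(m\log m)$ time: bisect on the largest permitted weight, and set $l_e=u_e=0$ on heavier edges. This is why we study (1)–(3).

Our reductions pass through the following unweighted problem.

**Meeting problem.** We are given a node set $U$ with two special nodes $a$ and $r$, times $1,\dots,k$, and $q$ *links*. A link $(v,v',[i,j])$ joins distinct nodes $v,v'$ and is *alive* at the times $t$ with $i\le t\le j$, where $1\le i\le j\le k$. At every time $t$, the alive links are required to form exactly two components on $U$. One of them, $S_t$, contains $a$, and the other contains $r$. We are also given $h$ distinct *test pairs* of nodes of $U\setminus\{a,r\}$. Let $\varphi(t)$ be the number of test pairs contained in $S_t$. Decide whether $\varphi(t)>0$ for some $t$.

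The *size* of an instance is $|U|+k+q+h$.

## 3 Problem under the weighted sum-type Hamming distance

We first encode the meeting problem in (1), with the threshold $p$ playing the role of time. The difficulty is that links expire, whereas $E(p)$ only grows. We let the weights grow geometrically, so that alive links outweigh expired ones. We also double every node, so that an expired link adds a known amount to the relevant cut. Edges of $T^0$ charge the same amount before the link expires.

Let $K$ be the least power of two exceeding $2(|U|+q+h)$, and put $\Omega=K^k$. Let $q_j$ be the number of links whose interval ends at $j$.

For each $v\in U$ create nodes $v^+$ and $v^-$, with the identifications $a^+=r^-$ and $a^-=r^+$. This gives $2|U|-2$ *signed nodes*. Add nodes $o_0,\dots,o_{k-1}$ and the following edges, allowing parallel edges for now.

| For each | Edges | Cost | Weight | In $T^0$ |
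|---|---|---|---|---|
| link $(v,v',[i,j])$ | $v^+v'^+,\ v^-v'^-$ (*straight*) | $i-1$ | $K^j$ | no |
| such link with $j<k$ | $v^+v'^-,\ v^-v'^+$ (*crossed*) | $j$ | $K^j$ | no |
| test pair $\{v,v'\}$ | $v^+v'^+,\ v^+a^+,\ v'^+a^+$ | $0$ | $1$ | no |
| $0\le j<k$ | $a^+o_j$ | $0$ | $\Omega$ | no |
| (once) | $a^+a^-$ | $k$ | $\Omega$ | no |
| signed node $y\ne a^+$ | $a^+y$ | $k+1$ | $1$ | yes |
| (once) | $a^+o_0$ | $1$ | $\Omega$ | yes |
| $1\le j<k$ | $a^+o_j$ | $j+1$ | $2q_jK^j$ | yes |

No link joins $a$ to $r$, so there are no loops. The tree $T^0$ is a spanning star. Set $l_e=u_e=k+1$ on all edges, and put

$$Z=2|U|-3+2h+2\sum_{j=1}^{k-1}q_jK^j.\tag{4}$$

By the choice of $K$ we have $Z<\Omega$.

To *split* a node, replace it by a path of copies and distribute its incident edges among the copies in any way. The path edges get cost 0, weight $\Omega$ and the same bounds, and they are added to $T^0$. Then $T^0$ remains a spanning tree.

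**Theorem 3.1** *The optimal value of (1) on this instance is $Z-2\max_t\varphi(t)$. The same holds after any nodes are split.*

*Proof* Here $p_0=0$, so by Lemma 2.1 it suffices to consider $p\in\{0,\dots,k+1\}$. For these values every nonempty proper subset of $V$ is admissible.

First let $p=t\in\{1,\dots,k\}$, and put

$$Y_t=\{v^+:v\in S_t\}\cup\{v^-:v\notin S_t\}\cup\{o_0,\dots,o_{k-1}\}.$$

For every $v$, exactly one of $v^+,v^-$ lies in $Y_t$. The straight edges of alive links and the non-tree edges $a^+o_j$ belong to $E(t)$, and each has weight at least $K^t$. They connect $Y_t$, because $a^+=r^-$. They also connect its complement, because $a^-=r^+$. Thus every cut other than $\partial Y_t$ has weight at least $K^t$ in $E(t)$.

We now compute the weight of $\partial Y_t\cap E(t)$.

- A link with $i>t$ has no edge in $E(t)$.
- An alive link has only its straight edges in $E(t)$, and neither is cut.
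- A link with $j<t$ has all four edges in $E(t)$. Exactly two are cut, since the cut separates $v^+$ from $v^-$ and $v'^+$ from $v'^-$.
- The triangle of a test pair has no cut edge if the pair lies in $S_t$, and two otherwise.

No other edge of $E(t)$ is cut. Therefore

$$w(\partial Y_t\cap E(t))=2h-2\varphi(t)+2\sum_{j<t}q_jK^j\le2(h+q)K^{t-1}<K^t,$$

and this is the minimum cut. Moreover,

$$w(T^0(t))=2|U|-3+2\sum_{t\le j<k}q_jK^j.$$

Adding the two expressions gives $f(t)=Z-2\varphi(t)$.

Next, $f(0)\ge\Omega$, because $T^0(0)$ contains the tree edge $a^+o_0$. Also $f(k+1)\ge\Omega$. Indeed, the edges of weight $\Omega$ in $E(k+1)$ connect $Y_k$, connect its complement, and include $a^+a^-$. Since $Z<\Omega$, the first claim follows.

After splitting we still have $f(0)\ge\Omega$. For $p\ge1$ the new edges lie in $E(p)$ and not in $T^0(p)$. A cut separating two copies of a node has weight at least $\Omega$, and the remaining cuts are those of the original graph. Hence $\min\{f(p),\Omega\}$ is unchanged. □

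If we split every node into one copy per incident edge, the graph becomes simple and has maximum degree three. Its number of edges is linear in the size of the meeting instance. All its weights are floating-point numbers, and it can be built in near-linear time.

It remains to reduce 4-AP to the meeting problem. We use an intermediate problem. Reductions from progressions to problems on two-dimensional tables also appear in [6].

**Four-table problem of order $L$.** Given Boolean tables $A,B,D$ of size $L\times L$ and $C$ of size $L\times(2L-1)$, decide whether there are $x,y,z\in\{0,\dots,L-1\}$ with

$$A[z,x]=B[z,y]=C[z,x+y]=D[x,y]=1.\tag{5}$$

**Lemma 3.1** *Let $X\subseteq\{1,\dots,N\}$ and $R=\lceil\sqrt N\rceil$. In $O(N^{3/2})$ time one can build $2(R+1)$ four-table instances of order $2R$, such that at least one has a solution if and only if $X$ contains a four-term progression with difference at least $1$ covered by them. Every progression with difference at least $2R$ is covered.*

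*Proof* For each $\beta=2Ri+\epsilon$ with $0\le i\le R$ and $\epsilon\in\{0,1\}$, define

$$\begin{aligned}
D[x,y]=1&\iff\beta+3x-y\in X,\\
A[z,x]=1&\iff\beta+zR+2x\in X\ \text{ and }\ z\ge2,\\
C[z,s]=1&\iff\beta+2zR+s\in X,\\
B[z,y]=1&\iff\beta+3zR+2y\in X.
\end{aligned}$$

For $s=x+y$, the four displayed numbers form a progression with difference $zR+y-x$. This is positive when $z\ge2$. Call these progressions *covered*. The solutions of (5) correspond to the covered progressions contained in $X$.

Now take a progression in $X$ with first term $b$ and difference $\delta\ge2R$. Write $\delta=zR+\rho$ with $0\le\rho<R$, so that $2\le z<R$. Write $b+\rho=2Ri+\epsilon+2x$ with $0\le x<R$ and $\epsilon\in\{0,1\}$. Then $0\le i\le R$. Put $y=x+\rho<2R$. We have $\beta+3x-y=b$ and $zR+y-x=\delta$, so the progression is covered. □

The next lemma is the main step. We use one time for each pair $(z,s)$ and one test pair for each suitable $(x,y)$, and we must overcome two obstacles.

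First, the set $S_t$ imposes separate conditions on $x$ and on $y$, whereas we need the joint condition $x+y=s$. The identity

$$\|2x-s\|^2+\|2y-s\|^2=2\|x-y\|^2+2\|x+y-s\|^2,\tag{6}$$

applied to digit vectors, separates this condition.

Second, relinking every $x$ at every time would take about $L^3$ links. We let the nodes share a network that discards one digit of $x$ for each digit of $s$ that it reads. Its large layers then change rarely, and its frequently changing layers are small.

**Lemma 3.2** *From a four-table instance of order $L\ge2$ one can build $2^{O(\sqrt{\log L})}$ meeting instances, in total time and size $L^22^{O(\sqrt{\log L})}$, such that (5) has a solution if and only if at least one of them has answer yes.*

*Proof* Let $\kappa=\lceil\sqrt{\log_2L}\,\rceil$ and $g=2^\kappa$. Then $L\le g^\kappa\le4^\kappa L$. For an integer vector $s=(s_1,\dots,s_\kappa)$ put $\mathrm{val}(s)=\sum_i s_ig^{i-1}$. This map is additive. We let

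$$x,y\in\{0,\dots,g-1\}^\kappa,\qquad s\in\{0,\dots,2g-1\}^\kappa$$

index the tables through $\mathrm{val}$, with entries out of range equal to 0. Then (5) can be read with $x+y$ as a sum of vectors.

We build one instance for each $\mu\in\{0,\dots,\kappa g^2\}$. Its times are the tuples $(z,s_1,\dots,s_\kappa)$ in lexicographic order, so $k=L(2g)^\kappa$.

Besides $a$ and $r$, its nodes form a left network and a right network. The left network has an input node for every $x$. It also has inner nodes

$$(i;\theta;x_{i+1},\dots,x_\kappa),\qquad 0\le i\le\kappa,\quad0\le\theta\le\mu,$$

where $i$ is called the level. At time $(z,s)$ every node of this network points to one other node:

- The input $x$ points to $(0;0;x_1,\dots,x_\kappa)$ if $A[z,x]=1$, and to $r$ otherwise.
- For $i<\kappa$, put $\theta'=\theta+(2x_{i+1}-s_{i+1})^2$. The node $(i;\theta;x_{i+1},\dots,x_\kappa)$ points to $(i+1;\theta';x_{i+2},\dots,x_\kappa)$ if $\theta'\le\mu$, and to $r$ otherwise.
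- The node $(\kappa;\theta)$ points to $a$ if $\theta=\mu$ and $C[z,s]=1$, and to $r$ otherwise.

The right network is a disjoint copy, with inputs $y$ and with $B$ in place of $A$. The test pairs consist of a left input $x$ and a right input $y$ with $D[x,y]=1$ and $\|x-y\|^2=\mu$.

Pointers always lead forward, so at every time they form two trees, rooted at $a$ and $r$. We represent them by links as follows.

The pointer of an input depends only on $z$. The inputs of one network therefore need $Lg^\kappa$ links. At level $i<\kappa$ there are $(\mu+1)g^{\kappa-i}$ nodes, and their pointers depend only on $(z,s_1,\dots,s_{i+1})$. The times with a given such prefix form an interval. So this level needs

$$(\mu+1)g^{\kappa-i}\cdot L(2g)^{i+1}\le(\mu+1)2^\kappa g^{\kappa+1}L$$

links. Level $\kappa$ needs $(\mu+1)L(2g)^\kappa$ links. In total $q\le L^22^{O(\kappa)}$. The same bound holds for $|U|$, $k$, $h$ and the construction time.

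Following the pointers, we see that at time $t=(z,s)$ the inputs satisfy

$$\begin{aligned}
x\in S_t&\iff A[z,x]=C[z,s]=1\ \text{ and }\ \|2x-s\|^2=\mu,\\
y\in S_t&\iff B[z,y]=C[z,s]=1\ \text{ and }\ \|2y-s\|^2=\mu.
\end{aligned}$$

Suppose a test pair $(x,y)$ lies in $S_t$. Then (6) reads $2\mu=2\mu+2\|x+y-s\|^2$. Hence $s=x+y$, and (5) holds.

Conversely, let $(x,y,z)$ satisfy (5). Take $\mu=\|x-y\|^2$ and $s=x+y$. Then $(x,y)$ is a test pair, $2x-s=x-y$ and $2y-s=y-x$. So both inputs lie in $S_t$ at time $t=(z,s)$. □

We can now describe the whole reduction.

**Algorithm 1**

*Step 1* Put $R=\lceil\sqrt N\rceil$ and check all progressions with difference less than $2R$ directly. If one lies in $X$, answer yes and stop.

*Step 2* Build the four-table instances of Lemma 3.1, and for each of them the meeting instances of Lemma 3.2.

*Step 3* For each meeting instance, build the instance of Theorem 3.1 with maximum degree three and solve (1).

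*Step 4* Answer yes if some optimal value is less than the corresponding number $Z$. Otherwise answer no.

**Theorem 3.2** *Let $\sigma\ge1$. Suppose that (1) with floating-point weights can be solved in $O(m^\sigma)$ time on simple graphs of maximum degree three. Then 4-AP can be solved in time $N^{\sigma+1/2}2^{O(\sqrt{\log N})}$.*

*Proof* Algorithm 1 is correct by Theorem 3.1 and Lemmas 3.1 and 3.2. Step 1 takes $O(N^{3/2})$ time. The other steps build and solve $N^{1/2}2^{O(\sqrt{\log N})}$ instances, each with at most $N2^{O(\sqrt{\log N})}$ edges. Building an instance and comparing its optimal value with $Z$ take near-linear time. □

Large weights were needed only to simulate deletions. Without them we obtain the following consequence.

**Corollary 3.1** *Consider $m$ edge insertions and deletions, all known in advance, in an initially empty multigraph with $O(m)$ nodes. The conclusion of Theorem 3.2 also follows from an $O(m^\sigma)$-time algorithm, $\sigma\ge1$, for either task:*

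(i) *decide whether one of at most $m$ given pairs of nodes is ever connected;*

(ii) *report the minimum cut weight after every update, where the edge weights are integers of magnitude $O(m)$.*

*Proof* For (i), take an instance from Lemma 3.2 and discard the links to $r$. The two networks now meet only at $a$. So a test pair is connected at time $t$ exactly when it lies in $S_t$. Between consecutive times, perform the deletions before the insertions. Then the intermediate graphs create no further connections.

For (ii), give each link weight $2h+1$, and add a triangle $vv'a$ of unit edges for each test pair $\{v,v'\}$. The minimum cut at time $t$ is $\partial S_t$, and its weight is $2h-2\varphi(t)$. □

## 4 The two mixed problems

The same instances serve for (2) and (3).

**Lemma 4.1** *Consider an instance of Theorem 3.1, possibly with split nodes. The following are equivalent:*

(i) *the meeting instance has answer yes;*

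(ii) *problem (2) with $M=Z-1$ has a solution;*

(iii) *problem (3) with $M=\Omega$ has optimal value less than $Z$.*

*Proof* By Theorem 3.1, (i) says that the optimal value of (1), an integer, is at most $Z-1$. This is equivalent to (ii). No weight exceeds $\Omega$, so the problem in (iii) coincides with (1). □

**Theorem 4.1** *Theorem 3.2 remains true with (2) or (3) in place of (1).*

*Proof* Use Lemma 4.1 in Steps 3 and 4 of Algorithm 1. By (4), $Z-1$ is a sum of $k\le m$ floating-point numbers, as the model requires. □

It does not help to promise that (2) has a solution. We can stop the algorithm at its time bound and check any output in $\tilde O(m)$ time.

## 5 Problems on dense graphs

The BMM conjecture is equivalent to the statement that no combinatorial algorithm, randomized or not, detects triangles in $\nu$-node graphs in time $O(\nu^{3-\varepsilon})$ for any $\varepsilon>0$ [17]. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and related methods. We combine Theorem 3.1 with the one-stage-per-node idea of [11].

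**Theorem 5.1** *Consider any of (1)–(3) on simple graphs, and let $\varepsilon>0$. Under the BMM conjecture, no combinatorial algorithm solves it*

(i) *in time $O(n^{3-\varepsilon})$ or $O(m^{3/2-\varepsilon})$, for floating-point weights;*

(ii) *in time $O(I^{5/4-\varepsilon})$, for inputs of $I$ bits in which all numbers are integers in ordinary binary notation.*

*Proof* We may assume $\varepsilon<1/4$. Let $\Gamma$ be a graph with $\nu$ nodes, and let $z_1,\dots,z_k$ be some of them. Put $U=V(\Gamma)\cup\{a,r\}$. At time $t$, link each neighbour of $z_t$ to $a$ and every other node of $\Gamma$ to $r$. This uses $\nu k$ links. Take the edges of $\Gamma$ as test pairs. Then $\varphi(t)>0$ exactly when $z_t$ lies on a triangle.

In the resulting inverse instance, all parallel edges meet $a^+$ or $a^-$, and their multiplicities are $O(\nu)$. Splitting only these two nodes, each into $O(\nu)$ copies, gives a simple graph with $n=O(\nu)$ and $m=O(\nu^2)$. Theorem 3.1 and Lemma 4.1 apply to it. Taking $k=\nu$ proves (i).

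For (ii), divide the nodes of $\Gamma$ into $O(\sqrt\nu)$ groups of size $k\le\lceil\sqrt\nu\rceil$ and build one instance per group. Each instance has $O(\nu^2)$ edges of weight 1. Its other $O(\nu k)$ weights, and $M$, have $O(k\log\nu)$ bits each. Thus $I=\tilde O(\nu^2)$. Solving all the instances would detect a triangle in time $\tilde O(\nu^{1/2}\cdot\nu^{5/2-2\varepsilon})=\tilde O(\nu^{3-2\varepsilon})$. □

The bound $\tilde O(mn)$ mentioned in Sect. 1 counts arithmetic at unit cost. To match Theorem 5.1(i) in the same model, we must compare sums of floating-point weights without writing them out. We use the standard method of fingerprinting modulo a random prime.

**Lemma 5.1** *Let $\tilde O(m)$ axis-parallel rectangles with floating-point weights be given in an $n\times n$ grid, where $n=O(m)$. Let $F(i,j)$ be the total weight of the rectangles containing $(i,j)$. After $\tilde O(m)$ randomized preprocessing, any two entries of $F$ can be compared in polylogarithmic time. With high probability all comparisons are correct.*

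*Proof* Split each weight into powers of two. This gives $J=\tilde O(m)$ rectangles with weights $2^x$, where $0\le x<x^*\le m^{O(1)}$. Let $F_y(i,j)$ be the sum of $2^{x-y}$ over the rectangles that contain $(i,j)$ and have $x\ge y$. For two given cells put $\Delta_y=F_y(i,j)-F_y(i',j')$. We want the sign of $\Delta_0$, and we have

$$\Delta_{x^*}=0,\qquad|\Delta_y-2\Delta_{y+1}|\le J,\qquad|\Delta_0-2^y\Delta_y|\le2^yJ.\tag{7}$$

Choose a random prime $\pi\in[m^\tau,2m^\tau]$, for a sufficiently large constant $\tau$. The number $2^yF_y(i,j)$ is a signed three-dimensional dominance sum over the rectangle corners, with the exponent as third coordinate. A range tree built in $\tilde O(m)$ time therefore gives $\Delta_y\bmod\pi$ in polylogarithmic time.

Call $y$ *small* if $\Delta_y$ is congruent to an integer in $[-J,J]$. If $|\Delta_y|>J$, this requires $\pi$ to divide one of $2J+1$ nonzero integers, each with $O(x^*+\log J)$ bits. There are at most $n^4(x^*+1)$ choices of the two cells and $y$. So with high probability, for all these choices, $y$ is small exactly when $|\Delta_y|\le J$.

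If 0 is small, the residue determines $\Delta_0$. Otherwise bisection finds $y$ such that $y$ is not small and $y+1$ is small. By (7), $J<|\Delta_y|\le3J$. Since $\pi>6J$, the residue determines $\Delta_y$. By (7) again, $\Delta_0$ has the same sign. □

We also use tree packing, due to Karger [5]; for the extension to near-minimum cuts see [18, Sects. 2 and 4.2]. There is a constant $\eta>0$ with the following property. For a connected graph with polynomially bounded positive integer weights, one can construct polylogarithmically many spanning trees in $\tilde O(m)$ time so that, with high probability, any fixed cut of weight at most $1+\eta$ times the minimum has at most two edges in one of them.

**Theorem 5.2** *With floating-point weights, a minimum cut can be found in $\tilde O(m)$ time, and each of (1)–(3) can be solved in $\tilde O(mn)$ time. The algorithms are randomized, succeed with high probability, and use no fast matrix multiplication.*

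*Proof* Delete the edges of weight zero. If the graph becomes disconnected, we have a minimum cut. Otherwise let $\beta$ be the least weight on a maximum spanning tree. The minimum cut weight $\lambda$ satisfies $\beta\le\lambda\le m\beta$.

Choose a power of two $\gamma$ with $\eta\beta/(2m)<\gamma\le\eta\beta/m$. Round $w_e$ to the integer $\lceil\min\{w_e,m\beta\}/\gamma\rceil=O(m^2)$. Every cut now weighs at least $\lambda/\gamma$, and an original minimum cut weighs at most $\lambda/\gamma+m\le(1+\eta)\lambda/\gamma$. Pack trees for the rounded weights. It remains to find, for each tree and under the original weights, the lightest cut with at most two tree edges.

As in [19], number the tree edges $1,\dots,n-1$ along a heavy-path decomposition. The tree path joining the ends of any edge $e$ is then a union $I_e$ of $O(\log n)$ intervals. Add an index 0 lying in no $I_e$, to represent cuts with one tree edge. The cut determined by distinct indices $i,j$ contains $e$ if and only if exactly one of them lies in $I_e$. Its weight is therefore an entry $F(i,j)$ as in Lemma 5.1, with $O(\log^2n)$ rectangles per edge. Cover each diagonal cell by a further rectangle heavier than $w(E)$.

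Sweep the rows of $F$. In each node of a balanced binary tree on the columns, store the position of a smallest entry in its range. When a rectangle begins or ends, it adds a constant on the range of every node, except for $O(\log n)$ nodes. At each new row, repair these exceptional nodes from the bottom up, with one comparison each. This finds the minimum of $F$ with $\tilde O(m)$ comparisons, and the first claim follows.

For (1), apply Lemma 2.1. For each of its at most $n$ thresholds $p\ge p_0$, contract the edges with $c_e+u_e<p$ in $(V,E(p))$ and find a minimum cut. If only one node remains, then $f(p)=\infty$. Comparing the resulting values takes $\tilde O(mn)$ time in total.

For (3), set $l_e=u_e=0$ whenever $w_e>M$ and solve (1). For (2), bisect on the largest permitted weight as in [4], solving $O(\log m)$ instances of (3). □

In particular, floating-point weights do not make a single minimum cut hard. The lower bounds come from optimizing over the thresholds.

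## 6 Concluding remarks

We have shown that, with floating-point weights, the sum-type and mixed inverse min–max spanning tree problems cannot be solved in $O(m^{1.42})$ time unless the best known exponent for 4-AP improves. Under the BMM conjecture, their exponent in $n$ for combinatorial algorithms on simple graphs is exactly 3.

These lower bounds are conditional, and we have not determined the exact exponent for unrestricted algorithms. It would be interesting to know whether the algebraic methods that recently accelerated 4-AP also solve every meeting instance of size $m$ in time $O(m^{3/2-\varepsilon})$. By Theorem 3.1 and Lemma 4.1, this is necessary for such a bound on any of (1)–(3).
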